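# The Complexity of Learning Decision Trees and DNF under Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free PAC learning when each of the $n$ attributes of a training example is flipped independently with probability $\nu$, while the hypothesis is evaluated on clean examples. Efficient algorithms for conjunctions and bounded-width DNF have long been known in this model. We determine the complexity of decision lists and decision trees. At any fixed noise rate, trees with $s>n$ leaves have sample and time complexity $\exp\{n^{1/3}\log^{2/3}(s/\varepsilon)\}$, up to powers of $\log n$ in the exponent. The algorithm does not need to know the noise rate, and the lower bound is information-theoretic. Decision lists are learnable in polynomial time if and only if $\nu=O(\log n/n)$. We then give an algorithm that learns polynomial-size DNF formulas at a known noise rate in time $\exp\{\tilde O(\sqrt n)\}$. It succeeds even though estimating the error of a given DNF can require $\exp(n^{1-\gamma})$ examples, for every $\gamma>0$. Learning depth-three circuits requires that many examples as well. Depth two is therefore the largest depth at which learning is possible with $\exp\{n^{1-\Omega(1)}\}$ examples.

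## 1 Introduction

### 1.1 Background and Motivation

Random attribute noise describes training data whose labels are reliable but whose features were recorded with error (Shackelford and Volper, 1988). The learner never sees a clean feature vector, yet it must find the rule that maps clean features to labels. Random label noise is comparatively well understood, because every statistical query algorithm tolerates it at polynomial cost (Kearns, 1998). Under attribute noise, the unbiased estimate of a query that reads $k$ attributes can have variance exponential in $k$.

This difficulty already arises for decision lists (Rivest, 1987). Deciding whether a rule fires requires checking all the earlier rules, and at a constant noise rate some of their attributes are almost always corrupted. We ask how many noisy examples, and how much time, are needed to learn decision lists, decision trees and DNF formulas under an arbitrary distribution. To our knowledge, this question has remained open for all three classes.

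### 1.2 Related Literature

Shackelford and Volper (1988) learn $k$-DNF when the noise rate is known. Goldman and Sloan (1995) learn conjunctions when it is unknown, and show that unknown unequal rates make accurate learning impossible. Decatur and Gennaro (1995) simulate statistical queries that read few attributes. This route is closed for decision lists, which cannot be learned to arbitrary accuracy from views of fewer than half of the attributes (Birkendorf et al., 1998). Bshouty et al. (2003) treat the uniform distribution, and Cheraghchi et al. (2021) study learners that output a list of hypotheses. Table 1 compares the main guarantees.

The closest technical work concerns population recovery. Polyanskiy et al. (2017) and De et al. (2020) show that estimating the probability of one string from noisy samples has complexity $\exp\{\Theta(n^{1/3}\log^{2/3}(1/\varepsilon))\}$. Proposition 1 and Lemma 3 below are versions of their bounds, which we prove in the form we need. These bounds do not by themselves determine the complexity of learning. Conjunctions, for instance, are easy to learn although their probabilities are hard to estimate.

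Without noise, decision trees are learnable in time $n^{O(\log s)}$ (Ehrenfeucht and Haussler, 1989), and our tree algorithm uses the same recursion. For DNF, Bshouty (1996) obtained time $\exp\{\tilde O(\sqrt n)\}$ and Klivans and Servedio (2004) obtained $\exp\{\tilde O(n^{1/3})\}$. Both need clean examples. The first stage of our DNF algorithm is a container construction in the style of Kleitman and Winston (1982). Diakonikolas et al. (2025) use related branching on heavy coordinates to learn disjunctions agnostically.

**Table 1.** Learning under attribute noise, for fixed $\nu$ and $\varepsilon$ and targets of polynomial size.

| Literature | Targets | Any distribution | Unknown rate | Complexity |
|---|---|---|---|---|
| Shackelford and Volper (1988) | $k$-DNF, fixed $k$ | ✓ | × | polynomial |
| Goldman and Sloan (1995) | conjunctions | ✓ | ✓ | polynomial |
| Bshouty et al. (2003) | constant-depth circuits | × | × | quasi-polynomial |
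| **Theorems 1 and 2** | decision lists and trees | ✓ | ✓ | $\exp\tilde\Theta(n^{1/3})$ |
| **Theorem 3** | DNF | ✓ | × | $\exp\tilde O(n^{1/2})$ |

### 1.3 Our Approach and Contributions

Our algorithms use the data only through product functions, whose noise can be removed exactly. This leads to three contributions.

First, we determine the complexity of decision trees jointly in the dimension, noise rate, rank and accuracy, up to a logarithmic factor in the exponent. The lower bound converts indistinguishable distributions into conflicting realizable learning problems, and obtains its dependence on the rank from an error-correcting code. The algorithm selects a noise rate by itself. A shallow leaf of the fitted tree certifies that this rate is accurate enough.

Second, we learn DNF in subexponential time. The main obstacle is that a candidate formula cannot be validated from noisy data. We construct a hypothesis that rarely accepts negative examples and nearly covers every term that accepts none, so no validation is needed. The construction regresses low-degree parities on polynomials of higher degree. The low degree limits the number of tests, and the higher degree makes each test accurate enough for a union bound.

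Third, we show that no comparable result holds at depth three. This follows from our reduction and the approximate-degree theorem of Sherstov (2022).

## 2 Problem Setup and Deconvolution

Let $X$ have an arbitrary distribution on $\{0,1\}^n$, where $n\ge2$, and let $Y=f(X)\in\{0,1\}$. The vector $W$ is obtained by flipping each bit of $X$ independently with probability $\nu$. A learner receives independent copies of $(W,Y)$. It *learns* a class if, for every $f$ in the class and every distribution of $X$, with probability at least $2/3$ it outputs a function $h$ satisfying
$$\Pr\{h(X)\ne f(X)\}\le\varepsilon .$$
Throughout, $\varepsilon\le1/10$ and $\nu\le\nu_0$ for a known constant $\nu_0<1/2$. Positive constants $c$ and $C$ depend only on $\nu_0$ unless stated otherwise. Logarithms are natural, and time counts arithmetic operations.

For a set $T$ of literals, let $k_T(x)$ count its literals that are false at $x$. We identify $T$ with the term $T(x)=\mathbf 1\{k_T(x)=0\}$. A DNF is a disjunction of terms.

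A leaf has *rank* zero. Any other decision tree has rank at most $R$ if one subtree of its root has rank at most $R-1$ and the other has rank at most $R$. Decision lists are the trees of rank at most one. We use three elementary facts (Ehrenfeucht and Haussler, 1989):

- A tree with $s$ leaves has rank at most $\log_2s$.
- Fixing variables does not increase the rank.
- A tree of rank at most $R$ with no variable repeated on a path has at most $(n+1)^R$ leaves.

A *product function* has the form $g(x)=\prod_ig_i(x_i)$, with complex factors satisfying $|g_i|\le1$. Put $\Delta_i=g_i(1)-g_i(0)$ and $V(g)=\sum_i|\Delta_i|^2$.

**Lemma 1 (Deconvolution of product functions).** *Let $v=\nu(1-\nu)/(1-2\nu)^2$ and*
$$\hat g(W)=\prod_{i=1}^n\Big\{g_i(0)+\Delta_i\frac{W_i-\nu}{1-2\nu}\Big\}.$$
*Then $\mathbb E(\hat g\mid X)=g(X)$ and $\mathbb E(|\hat g|^2\mid X)\le\exp\{vV(g)\}$.*

Indeed, given $X$, the factors are independent, with means $g_i(X_i)$ and second moments at most $1+v|\Delta_i|^2$.

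We estimate all means by the median-of-means method. For $M$ real statistics with second moments at most $A$, it gives simultaneous error at most $\tau$ with probability $0.9$ from $O\{A\tau^{-2}\log(10M)\}$ examples.

## 3 The Learning Algorithms

### 3.1 Approximating a Term

Both algorithms use one classical polynomial, the truncated Meixner expansion of the point mass at zero. For $t\in(0,1)$ and an integer $d\ge1$, let
$$p_d(k)=\sum_{j=1}^d(-1)^{j+1}\binom dj t^j\binom{k+j-1}{j-1}.$$

**Lemma 2 (Approximation under a geometric weight).** *The polynomial $p_d$ has degree less than $d$ and satisfies $|p_d(k)|\le(2k+2)^d$ for integers $k\ge0$. Moreover,*
$$\sum_{k\ge0}(1-t)^k\big[p_d(k)-\mathbf 1\{k=0\}\big]^2=(1-t)^d .$$

**Proposition 1 (Term probabilities).** *For every integer $L\ge1$ and every term $T$ with at most one literal per variable, there is a real statistic $Z_T(W)$, computable from $\nu$ and $W$ in time $\mathrm{poly}(n,L)$, such that*
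$$|\mathbb E(Z_T\mid X)-T(X)|\le e^{-L},\qquad \mathbb E(Z_T^2\mid X)\le\exp\big[C\{(\nu n)^{1/3}L^{2/3}+L\}\big].$$

### 3.2 Decision Trees with an Unknown Noise Rate

The learner is given a rank bound $R\ge1$ and a bound $\bar\nu\in[\nu,\nu_0]$. Set $\tau=\varepsilon/\{12(n+1)^R\}$. The *candidate rates* are the multiples of $(1-2\nu_0)\tau/n$ in $[0,\bar\nu]$.

For a candidate $a$, form the statistic of Proposition 1 as if the rate were $a$, with $L=\lceil\log(2/\tau)\rceil$. Let $\hat\pi_a(T,y)$ be the estimated mean of $Z_T\mathbf 1\{Y=y\}$.

> **Algorithm 1.** If $\hat\pi_0(\emptyset,y)\le3\varepsilon/4$ for some $y$, output the constant $1-y$. Otherwise, run $\mathrm{Find}_a(\emptyset,R)$ for the candidate rates in increasing order, and output the first tree found.
>
> $\mathrm{Find}_a(T,j)$:
> 1. If $\hat\pi_a(T,y)\le2\tau$ for some $y$, return a leaf labelled $1-y$. Otherwise, fail if $j=0$.
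> 2. For each literal $\ell$ on a variable not in $T$, call $\mathrm{Find}_a(T\cup\{\ell\},j-1)$ until one call succeeds. Fail if none does.
> 3. For that literal, call $\mathrm{Find}_a(T\cup\{\neg\ell\},j)$. If it succeeds, join the two subtrees by a test of $\ell$. Otherwise fail.

### 3.3 DNF Formulas

Now suppose that $\nu$ is known and that $f$ has at most $s$ terms. Write
$$P(g)=\mathbb E\{g(X)Y\},\qquad Q(g)=\mathbb E\{g(X)(1-Y)\}.$$
Set $t=n^{-1/4}$, $\delta=\varepsilon/(300s)$ and $\lambda=\log(1/\delta)$. The remaining parameters are
$$q=\lceil3\lambda\rceil,\quad K=\lceil6\lambda/t\rceil,\quad r=n^{3/4}\log(2q),\quad J=\lceil4(tr+\lambda)\rceil,$$
$$d_1=\lceil\lambda/t\rceil,\quad B=(2n+2)^{2d_1},\quad\Lambda=32(2n+1)^KB^3/\varepsilon,\quad d_2=\lceil\log(\Lambda/\delta)/t\rceil .$$
We write $A\lesssim A'$ when $A\le A'\log^C(ns/\varepsilon)$. Thus $K,\ d_1,\ \log\Lambda\lesssim n^{1/4}$ and $J,\ d_2\lesssim\sqrt n$.

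**Proposition 2 (Containers).** *With time and sample size $e^A$, where $A\lesssim n^{1/4}$, one can compute at most $(2n+1)^K$ pairs $(F,U)$ of disjoint sets of literals, such that every term $T$ satisfies $F\subseteq T\subseteq F\cup U$ for some pair. With probability at least $0.9$, every pair satisfies*
$$P\big(F\cdot\mathbf 1\{k_U>r\}\big)\le10\delta. \tag{1}$$

Fix a container $(F,U)$. For $S\subseteq U$ with $|S|\le J$, define
$$\phi_S(x)=F(x)\prod_{\ell\in S}t\,\mathbf 1\{\ell\text{ is false at }x\}\prod_{\ell\in U\setminus S}\big(1-t\,\mathbf 1\{\ell\text{ is false at }x\}\big).$$
When $F(x)=1$, this is the probability of obtaining $S$ by keeping each false literal of $U$ independently with probability $t$. Hence $\sum_S\phi_S\le1$. Put $P_S(g)=P(\phi_Sg)$ and $Q_S(g)=Q(\phi_Sg)$.

We express polynomials on the cube in the basis of $\pm1$-valued parities $\chi$. On polynomials $g$ of degree less than $d_2$, let $\hat P_S[g]$ and $\hat Q_S[g]$ be quadratic forms that estimate $P_S(g^2)$ and $Q_S(g^2)$. Appendix A4.2 constructs them from Lemma 1.

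> **Algorithm 2.**
> 1. Compute the containers. Using a fresh sample, estimate $\hat P_S$ and $\hat Q_S$ for each container and each $S$.
> 2. For each parity $\chi$ of degree less than $d_1$, compute
> $$g_{S,\chi}=\operatorname*{arg\,min}_{\deg g<d_2}\ \hat P_S[g-\chi]+\Lambda\hat Q_S[g].$$
> 3. Put $h_S(x)=\mathbf 1\{\max_\chi|g_{S,\chi}(x)|\ge1/(2B)\}$.
> 4. Output the function $h$ that equals one exactly when $\sum_S\phi_S(x)h_S(x)\ge1/2$ for some container.

## 4 Theoretical Properties

This section states the guarantees and the lower bounds. Proofs are given in Appendices A1–A5.

### 4.1 Decision Lists and Decision Trees

**Theorem 1 (Upper bound).** *Let $L=R\log n+\log(1/\varepsilon)$. For every unknown $\nu\le\bar\nu$, Algorithm 1 learns trees of rank at most $R$ with time and sample size at most*
$$\exp\big[C\{(\bar\nu n)^{1/3}L^{2/3}+L\}\big].$$

**Theorem 2 (Lower bound).** *Suppose that $R\ge1$ and $R+\log(1/\varepsilon)\le c\nu n$. Every learner for trees of rank at most $R$ needs at least*
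$$\exp\big[c(\nu n)^{1/3}\{R+\log(1/\varepsilon)\}^{2/3}\big]$$
*examples, even if it knows $\nu$, has unlimited time and may output any function. For $R=1$, the hard targets are also DNF formulas with at most $n$ terms.*

In this range, neither computation nor ignorance of the noise rate costs more than a logarithmic factor in the exponent. For decision lists at high accuracy, even that factor disappears.

**Corollary 1 (Lists and size-bounded trees).**

1. *If $\varepsilon\le1/n$ and $\log(1/\varepsilon)\le c\nu n$, decision lists have sample and time complexity $\exp\{\Theta((\nu n)^{1/3}\log^{2/3}(1/\varepsilon))\}$.*
2. *Decision lists are learnable in time $\mathrm{poly}(n,1/\varepsilon)$ at rate $\nu=\nu(n)$ if and only if $\nu=O(\log n/n)$.*
3. *Fix $\nu>0$, and let constants depend on it. If $s>n$ and $\log(s/\varepsilon)\le cn$, then for trees with $s$ leaves, the logarithms of the sample and time complexities lie between*
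$$c\,n^{1/3}\log^{2/3}(s/\varepsilon)\big/\log^{2/3}n\qquad\text{and}\qquad C\,n^{1/3}\log^{2/3}(s/\varepsilon)\log n .$$

### 4.2 Depth Two and Depth Three

**Theorem 3 (DNF).** *For known $\nu$, Algorithm 2 learns $s$-term DNF formulas with time and sample size at most $\exp\{\sqrt n\log^C(ns/\varepsilon)\}$. Its hypothesis can be evaluated within the same time.*

Complementing the labels gives the same result for CNF formulas.

**Theorem 4 (Validation and depth three).** *Fix $\nu\in(0,1/2)$ and $\gamma\in(0,1)$. For all large $n$, each of the following tasks requires at least $\exp(n^{1-\gamma})$ examples, even when $\nu$ is known:*

1. *estimating, to within $1/3$ and with probability $2/3$, the clean error of a certain DNF of polynomial size;*
2. *learning a certain class of two depth-three circuits of polynomial size, with $\varepsilon=1/10$.*

The degrees of these polynomial size bounds depend on $\nu$ and $\gamma$. Together, Theorems 3 and 4 show that learning an unknown DNF is much easier than checking a given one.

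**Remark 1.** Algorithm 2 estimates only means of functions bounded by one. By the coupling in Appendix A2, it can therefore be run with any $a\le\nu$ satisfying $\nu-a\le\exp\{-\sqrt n\log^C(ns/\varepsilon)\}$. Such a value can be estimated from external replicates, as Zhao et al. (2026) do for continuous errors. Two noisy copies of a bit disagree with probability $2\nu(1-\nu)$, whichever population they come from.

## 5 Discussion

At a constant noise rate, decision lists and polynomial-size trees have complexity $\exp\tilde\Theta(n^{1/3})$. The obstruction is statistical, since the lower bound uses only two targets and two distributions. DNF formulas remain learnable in time $\exp\tilde O(\sqrt n)$, whereas depth-three circuits need a nearly exponential sample.

Three questions are left open. For DNF, we place the exponent of $n$ between $1/3$ and $1/2$ but do not determine it. The DNF algorithm needs the noise rate or replicates, unlike the tree algorithm. Finally, at constant accuracy our exponents for decision lists differ by a factor of $\log^{2/3}n$.

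## Appendix A1 Approximation Results

**Proof of Lemma 2.** The degree bound is immediate. The size bound follows from $\binom{k+j-1}{j-1}\le(k+1)^{j-1}$. Put $a=\sqrt{1-t}$. Since $\sum_k\binom{k+j-1}{j-1}(aw)^k=(1-aw)^{-j}$ for $|w|\le1$,
$$\sum_{k\ge0}a^k\big[\mathbf 1\{k=0\}-p_d(k)\big]w^k=\Big(1-\frac t{1-aw}\Big)^d=a^d\Big(\frac{a-w}{1-aw}\Big)^d .$$
The right side has modulus $a^d$ on $|w|=1$. Parseval's identity gives the claim. ∎

**Proof of Proposition 1.** Let $\sigma=\min\{1/2,(L/(vn))^{1/3}\}$, with $\sigma=1/2$ if $v=0$. Apply Lemma 2 with $a=1-\sigma$, $t=1-a^2\le2\sigma$ and $d=\lceil L/\sigma\rceil$. For every integer $k\ge0$,
$$|a^kp_d(k)-\mathbf 1\{k=0\}|\le a^d\le e^{-L}.$$

Write $b_i(k)=\binom ki\sigma^ia^{k-i}$. Vandermonde's identity gives
$$a^k\binom{k+j-1}{j-1}=\sum_{i<j}\binom{j-1}i(a/\sigma)^i\,b_i(k),$$
and the coefficients on the right sum to $\sigma^{1-j}$. Hence $a^kp_d(k)$ is a combination of the $b_i(k)$ whose absolute coefficients sum to at most $\sum_j\binom dj(t/\sigma)^j\le3^d$.

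For $k\le n$, we have $b_i(k)=0$ when $i>n$. When $i\le n$, $b_i(k)$ is the average of $\omega^{-i}(a+\sigma\omega)^k$ over the $(n+1)$th roots of unity $\omega$. Each function $x\mapsto(a+\sigma\omega)^{k_T(x)}$ is a product function with $V\le4\sigma^2n$.

Replace these functions by their estimators from Lemma 1, and let $Z_T$ be the real part of the resulting combination. Its conditional mean is $a^kp_d(k)$ at $k=k_T(X)$. By Minkowski's inequality, its conditional second moment is at most $9^d\exp(4vn\sigma^2)$. Finally,
$$d\le1+2L+(vn)^{1/3}L^{2/3},\qquad vn\sigma^2\le(vn)^{1/3}L^{2/3},\qquad v\le C\nu .\qquad∎$$

## Appendix A2 Proof of Theorem 1

For a candidate $a\le\nu$, put $\delta_a=(\nu-a)/(1-2a)<1/2$. Let $X_a$ be $X$ with its bits flipped independently at rate $\delta_a$. Flipping $X_a$ at rate $a$ produces the observed law of $(W,Y)$. Define
$$\pi_a(T,y)=\Pr\{T(X_a)=1,\ Y=y\}.$$
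There are $e^{O(L)}$ candidates and $3^n$ terms. By Proposition 1, the stated sample size ensures that, with probability $0.9$, we have $|\hat\pi_a-\pi_a|\le\tau$ for all $T$, $y$ and candidates $a\le\nu$. We work on this event.

If the algorithm outputs a constant in its initial step, the error is at most $3\varepsilon/4+\tau\le\varepsilon$. Otherwise both labels have probability at least $\varepsilon/2$, which we now assume.

*The search stops at a rate $a\le\nu$.* Let $a$ be the largest candidate not exceeding $\nu$. Then $\delta_a\le\tau/n$, so $\Pr(X_a\ne X)\le\tau$. We show by induction on the number of free variables that $\mathrm{Find}_a(T,j)$ succeeds whenever the restriction of $f$ to $T$ has rank at most $j$.

If the restriction is the constant $1-y$, then $\pi_a(T,y)\le\tau$ and Step 1 succeeds. Otherwise $j\ge1$, and some literal reduces the rank to at most $j-1$. So if Step 2 is reached, one of its calls succeeds. Whichever literal it selects, the restriction in Step 3 has rank at most $j$, and that call also succeeds.

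*The selected rate is close to $\nu$.* Let $a\le\nu$ now denote the first successful candidate, and let $h$ be its tree. Each leaf $T$ with label $1-y$ has $\pi_a(T,y)\le3\tau$. The tree has rank at most $R$, so
$$\Pr\{h(X_a)\ne Y\}\le3\tau(n+1)^R=\varepsilon/4. \tag{2}$$
Following the Step 2 branches from the root leads to a leaf $T$ with at most $R$ literals. Given $X$, these literals are independently true at $X_a$, each with probability at least $\delta_a$. Therefore $\delta_a^R\,\varepsilon/2\le3\tau$, which gives $\delta_a\le1/(n+1)$.

*The clean error is small.* The event $X_a=X$ is independent of $X$ and has probability $(1-\delta_a)^n\ge1/e$. By (2), $\Pr\{h(X)\ne Y\}\le e\varepsilon/4<\varepsilon$.

For the running time, a call with parameter $j$ starts a chain of at most $n+1$ calls with that parameter. Each makes at most $2n$ calls with parameter $j-1$. There are thus $n^{O(R)}$ calls per candidate, each taking time polynomial in the sample size. ∎

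## Appendix A3 Lower Bounds for Trees

For distributions $\mu$ and $\mu'$ on a cube, let $\mathrm{TV}_\nu(\mu,\mu')$ be the total variation distance between their noisy versions.

### A3.1 Three Lemmas

The first lemma uses the polynomial argument of Nisan and Szegedy (1994). The second is a standard use of bounded indistinguishability (see Bogdanov et al., 2016).

**Lemma 3 (One block).** *Suppose that $d=\lfloor(\nu b)^{1/3}/50\rfloor\ge1$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^b$ with $\mu_1(0^b)=0$, $\mu_0(0^b)\ge39/40$ and $\mathrm{TV}_\nu(\mu_0,\mu_1)\le2^{-d}$.*

*Proof.* Let $H=100d^2+1\le b$. Suppose that $p$ has degree at most $d$ and $|p|\le1$ on $\{1,\dots,H\}$, and put $M=\max_{[1,H]}|p|$. Markov's polynomial inequality gives $|p'|\le M/50$ on $[1,H]$, so $M\le1+M/100$. Chebyshev's extremal inequality then gives
$$|p(0)|\le M\cosh\Big\{d\,\operatorname{arccosh}\Big(1+\frac2{100d^2}\Big)\Big\}\le M\cosh(0.2)\le1.04 .$$

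By duality, there are weights with $\sum_{k=1}^H|w_k|\le1.04$ and $p(0)=\sum_kw_kp(k)$ for every $p$ of degree at most $d$. In particular, $\sum_kw_k=1$. Consider the measure $w^+$, and the measure $w^-$ with a unit atom added at zero. They have equal mass, at most $1.02$. Normalize them to distributions $\zeta_1$ and $\zeta_0$, respectively. Their first $d$ moments agree, $\zeta_1(0)=0$, and $\zeta_0(0)\ge1/1.02>39/40$.

Let $\mu_i$ draw $k$ from $\zeta_i$ and then a uniform string of weight $k$. Put
$$\varphi(w)=\frac{w-\nu}{\sqrt{\nu(1-\nu)}},\qquad\kappa=\frac{1-2\nu}{\sqrt{\nu(1-\nu)}},$$
so that $\kappa^2\le1/\nu$. Relative to the noisy version of $0^b$, the noisy version of $x$ has density $\prod_{l:x_l=1}\{1+\kappa\varphi(w_l)\}$. The products $\prod_{l\in S}\varphi(w_l)$ are orthonormal under this reference law.

For $|S|=j$, the corresponding coefficient of the noisy density of $\mu_i$ is $\kappa^j\,\mathbb E_{\zeta_i}\binom kj/\binom bj$. It lies in $[0,(\kappa H/b)^j]$, and it does not depend on $i$ when $j\le d$. By the Cauchy–Schwarz inequality,
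$$4\,\mathrm{TV}_\nu^2(\mu_0,\mu_1)\le\sum_{j>d}\binom bj\Big(\frac{H^2}{\nu b^2}\Big)^j\le\sum_{j>d}\Big(\frac{eH^2}{\nu bd}\Big)^j\le\sum_{j>d}4^{-j}.$$
The last step uses $H\le101d^2$ and $\nu b\ge(50d)^3$. ∎

**Lemma 4 (Composition).** *Suppose that $\mathrm{TV}_\nu(\alpha_0,\alpha_1)\le\tau$, and that distributions $\zeta_0,\zeta_1$ on $\{0,1\}^m$ agree on every set of at most $k$ coordinates. Let $A_i$ draw $z$ from $\zeta_i$ and then independent blocks from $\alpha_{z_1},\dots,\alpha_{z_m}$. Then $\mathrm{TV}_\nu(A_0,A_1)\le\binom m{k+1}\tau^{k+1}$.*

*Proof.* Write the noisy version of $\alpha_i$ as $(1-u)\beta+u\beta_i$, where $u\le\tau$ and $\beta$ does not depend on $i$. Choose each block's mixture component by a coin independent of $z$. Given that at most $k$ coins choose the second component, the two laws coincide. The remaining event has probability at most $\binom m{k+1}\tau^{k+1}$. ∎

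**Lemma 5 (Conflicting learning problems).** *Let $G$ be a Boolean function. Suppose that $A_1(G=1)=1$, $A_0(G=0)=\theta>4\varepsilon$ and $\mathrm{TV}_\nu(A_0,A_1)\le\tau$. Define*
$$f_0(x,x')=G(x),\qquad f_1(x,x')=G(x)\vee\neg G(x').$$
*Learning $\{f_0,f_1\}$ requires at least $1/(3\tau)$ examples.*

*Proof.* Let $A_*$ be $A_0$ conditioned on $G=0$. In each of two problems, draw a uniform label and then draw $(x,x')$ as follows.

| Target | Label 1 | Label 0 |
|---|---|---|
| $f_0$ | $A_1\otimes A_*$ | $A_*\otimes A_0$ |
| $f_1$ | $A_0\otimes A_*$ | $A_*\otimes A_1$ |

In both problems the label equals the target with probability one. The two laws of a noisy labelled example are within total variation distance $\tau$.

Both clean distributions dominate the measure $(\theta/2)A_*\otimes A_*$, on whose support $f_0=0$ and $f_1=1$. The two errors of any hypothesis therefore sum to at least $\theta/2>2\varepsilon$. A learner thus distinguishes the problems with advantage at least $1/3$, whereas $N$ examples allow advantage at most $N\tau$. ∎

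### A3.2 Proof of Theorem 2

We prove the bound separately with $\log(1/\varepsilon)$ and with $R$ in place of their sum. The second bound is needed only for $R\ge4$. In both constructions, taking $c$ small ensures that $d\ge14$ in Lemma 3. Unused variables are set to zero.

*Accuracy.* Take $m=\lfloor\log_{10}(1/\varepsilon)\rfloor\ge1$ blocks of length $b=\lfloor n/(2m)\rfloor$. Apply Lemma 4 with $\alpha_i=\mu_i$ and $k=m-1$, where $\zeta_0$ and $\zeta_1$ are uniform on the strings of even and odd parity. This gives $\mathrm{TV}_\nu(A_0,A_1)\le2^{-dm}$.

Let $G$ be the OR of all $mb$ bits. Under $A_1$ some block is drawn from $\mu_1$, so $G=1$. Under $A_0$,
$$\Pr(G=0)\ge2^{1-m}(39/40)^m>4\cdot10^{-m}\ge4\varepsilon .$$
Both targets of Lemma 5 are decision lists, and both are DNF formulas with at most $n$ terms. The bound follows because $dm\ge c(\nu n)^{1/3}m^{2/3}$.

*Rank.* Put $m=\lfloor R/4\rfloor$, $b=\lfloor n/(4m)\rfloor$ and $k=\lfloor m/20\rfloor$. A Hamming ball of radius $k$ in $\mathbb F_2^m$ has size $\Omega<2^{m/2}$.

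Choose a maximal linear code with no nonzero word of weight at most $k$, and let $\mathcal C$ be its dual. By maximality, the radius-$k$ balls around the chosen code cover $\mathbb F_2^m$, so $|\mathcal C|\le\Omega$. Since $\Omega^2<2^m$, some $z^*$ has distance more than $k$ from $\mathcal C$. Let $\zeta_1$ be uniform on $\mathcal C$ and $\zeta_0$ uniform on $z^*+\mathcal C$. Both are uniform on any $k$ coordinates.

Encode each bit by a pair of blocks, using $\alpha_0=\mu_1\otimes\mu_0$ and $\alpha_1=\mu_0\otimes\mu_1$. Since $k+1>m/20$, Lemma 4 gives
$$\mathrm{TV}_\nu(A_0,A_1)\le(20e\cdot2^{1-d})^{k+1}\le2^{-dm/40}.$$

Say that a pair *admits* $0$ if its first block is nonzero, and admits $1$ if its second block is nonzero. A draw from $\alpha_i$ always admits $i$, and it also admits $1-i$ with probability at most $1/40$. Let $G=1$ exactly when some word of $\mathcal C$ is admitted in all $m$ positions.

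Under $A_1$ we always have $G=1$. Under $A_0$, this requires more than $m/20$ pairs to admit both bits, which has probability at most $1/2$ by Markov's inequality. Hence $\theta\ge1/2>4\varepsilon$.

The targets of Lemma 5 are functions of $4m$ block ORs. Reading each block until its first one gives trees of rank at most $4m\le R$, with at most $(b+1)^{4m}\le n^R$ leaves. Lemma 5 completes the proof. ∎

**Proof of Corollary 1.** Part 1 combines Theorems 1 and 2 at $R=1$.

For part 2, Theorem 1 gives polynomial time when $\nu n=O(\log n)$. If $\nu n/\log n$ is unbounded, Theorem 2 at $\varepsilon=1/n$ is superpolynomial along a subsequence.

For part 3, use $R=\lfloor\log_2s\rfloor$ in Theorem 1 and $R=\lfloor\log s/\log n\rfloor$ in Theorem 2. The hard targets have at most $\max(n+1,n^R)\le s$ leaves. ∎

## Appendix A4 Analysis of the DNF Algorithm

### A4.1 Proof of Proposition 2

Let $\Gamma(u)=\{1-\exp(-u/n^{3/4})\}^q$. This function is increasing, is at most $\delta$ for $u\le n^{3/4}$, and is at least $1/2$ for $u\ge r$. For a pair $(F,U)$ and $\ell\in U$, define
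$$\Phi=P\big(F\,\Gamma(k_U)\big),\qquad\Phi_\ell=P\big(F\,\Gamma(k_U)\mathbf 1\{\ell\text{ is false}\}\big).$$

If $|F|\le K$, the integrand of $\Phi_\ell$ is a combination of product functions with $V\le K+1+q^2$, and its absolute coefficients sum to $2^q$. There are $e^{O(n)}$ such quantities. By Lemma 1, the stated sample size gives estimates $\hat\Phi_\ell$ that, with probability $0.9$, all have error at most $\eta_0=t\delta/2$.

Grow a binary tree of pairs, starting from $F=\emptyset$ with $U$ the set of all $2n$ literals. Stop at a pair if $U=\emptyset$, if $|F|=K$, or if $\max_\ell\hat\Phi_\ell\le3\eta_0$. Otherwise choose a maximizing $\ell$ and create the children
$$(F\cup\{\ell\},\ U\setminus\{\ell\})\qquad\text{and}\qquad(F,\ U\setminus\{\ell\}).$$

The containers are the leaves. A path has at most $2n$ steps, of which at most $K$ go to a first child, so there are at most $(2n+1)^K$ leaves. For a term $T$, taking the first child exactly when $\ell\in T$ preserves $F\subseteq T\subseteq F\cup U$.

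It remains to prove (1) when the estimates are accurate. At every pair with $U\ne\emptyset$,
$$\sum_{\ell\in U}\Phi_\ell=P\big(F\,\Gamma(k_U)\,k_U\big)\ge n^{3/4}(\Phi-\delta),$$
and hence
$$\max_\ell\Phi_\ell\ge t\Phi/2-\eta_0. \tag{3}$$

At an internal node, the chosen literal satisfies $\Phi_\ell>2\eta_0$ and $\Phi_\ell\ge\max_{\ell'}\Phi_{\ell'}-2\eta_0$. By (3), $t\Phi/2\le\Phi_\ell+3\eta_0\le3\Phi_\ell$. Moving to the first child therefore multiplies $\Phi$ by at most $1-t/6$. Moving to the second child does not increase it.

Consequently, a leaf with $|F|=K$ has $\Phi\le\delta$. A leaf with $\max_\ell\hat\Phi_\ell\le3\eta_0$ has $\Phi\le5\delta$ by (3), and a leaf with $U=\emptyset$ has $\Phi=0$. Since $\mathbf 1\{k_U>r\}\le2\Gamma(k_U)$, inequality (1) follows. ∎

### A4.2 Proof of Theorem 3

*Estimating the quadratic forms.* The number $M=(2n+1)^{J+d_2}$ bounds both the number of sets $S$ per container and the number of parities of degree less than $d_2$. Put
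$$B_2=(2n+2)^{d_2},\qquad\eta=\frac{\delta}{15\Lambda B_2^2M}.$$
For two such parities, $\phi_S\chi\chi'$ is a product function. At most $K+J+2d_2$ variables occur in $F$, $S$, $\chi$ or $\chi'$. Every other variable has $|\Delta_i|\le t$. Thus
$$V(\phi_S\chi\chi')\le4(K+J+2d_2)+nt^2\lesssim\sqrt n .$$

Use Lemma 1 to estimate all entries $P_S(\chi\chi')$ and $Q_S(\chi\chi')$ to within $\eta/M$, with probability $0.9$. Add $2\eta$ times the identity to each estimated symmetric matrix. Let $\|g\|$ be the Euclidean norm of the parity coefficients of $g$, so that $\|g\|\le\max_x|g(x)|$. The resulting forms satisfy
$$P_S(g^2)+\eta\|g\|^2\le\hat P_S[g]\le P_S(g^2)+3\eta\|g\|^2, \tag{4}$$
and likewise for $Q_S$. The algorithm may abort if a form is not positive definite. Otherwise, each minimizer in Step 2 is unique and is found by solving a linear system.

Since $\log M\lesssim\sqrt n$ and $\log(1/\eta)\lesssim\sqrt n$, the claimed sample, running and evaluation bounds follow. Assume from now on that (1) and (4) hold, which has probability at least $0.8$.

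*False positives.* Comparing $g_{S,\chi}$ with the zero polynomial gives
$$\Lambda Q_S(g_{S,\chi}^2)\le\hat P_S[\chi]\le P_S(1)+3\eta .$$
There are at most $B$ parities of degree less than $d_1$. Markov's inequality and a union bound give
$$Q_S(h_S)\le4B^3\{P_S(1)+3\eta\}/\Lambda .$$
We have $\sum_SP_S(1)\le1$ and $3\eta M\le1$, so $Q(\sum_S\phi_Sh_S)\le8B^3/\Lambda$ for each container. Applying Markov's inequality again and summing over containers yields
$$Q(h)\le16(2n+1)^KB^3/\Lambda=\varepsilon/2. \tag{5}$$

*False negatives.* Fix a satisfiable term $T$ of $f$ and a container with $F\subseteq T\subseteq F\cup U$. Let $\sum'$ denote summation over the sets $S$ disjoint from $T$. When $F(x)=1$, all false literals of $T$ lie in $U$. The sampling interpretation of $\phi_S$ therefore gives
$$\sum{}'\,\phi_S(x)\le(1-t)^{k_T(x)} .$$

For $j=1,2$, put $\psi_j(x)=p_{d_j}(k_T(x))$, a polynomial of degree less than $d_j$. By Lemma 2, for every $x$,
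$$\sum{}'\,\phi_S(\psi_1-T)^2\le\delta,\qquad\sum{}'\,\phi_S(\psi_2-T)^2\le\delta/\Lambda. \tag{6}$$
Lemma 2 also gives $\|\psi_j\|\le(2n+2)^{d_j}\le B_2$. Writing $\psi_1=\sum_\chi\beta_\chi\chi$, the Cauchy–Schwarz inequality gives $\sum_\chi|\beta_\chi|\le B$.

Define $\xi_S=\sum_\chi\beta_\chi g_{S,\chi}$. The minimizer in Step 2 depends linearly on its target, so $\xi_S$ minimizes $\hat P_S[g-\psi_1]+\Lambda\hat Q_S[g]$. Comparing it with $g=\psi_2$ and using (4),
$$P_S\big((\xi_S-\psi_1)^2\big)\le P_S\big((\psi_2-\psi_1)^2\big)+\Lambda Q_S(\psi_2^2)+15\Lambda\eta B_2^2 .$$
The term $T$ vanishes on negative examples. By (6) and the choice of $\eta$, the three terms on the right contribute at most $4\delta$, $\delta$ and $\delta$ to $\sum'$. A further use of (6) gives
$$\sum{}'\,P_S\big((\xi_S-T)^2\big)\le2\cdot6\delta+2\delta=14\delta .$$
If $h_S(x)=0$, then $|\xi_S(x)|\le1/2$. Consequently,
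$$\sum{}'\,P_S\big(T(1-h_S)\big)\le56\delta. \tag{7}$$

When $T(x)=1$, every $S$ that meets $T$ has $\phi_S(x)=0$, and
$$1-\sum_S\phi_S(x)=\Pr\{\mathrm{Bin}(k_U(x),t)>J\}.$$
If $k_U(x)\le r$, this probability is at most $(etr/J)^J\le(e/4)^J\le\delta$. Combining this with (1) and (7),
$$P\Big(T\Big(1-\sum_S\phi_Sh_S\Big)\Big)\le10\delta+\delta+56\delta=67\delta .$$
Markov's inequality gives $P(T(1-h))\le134\delta$. Summing over the terms of $f$ yields $P(1-h)\le134s\delta<\varepsilon/2$. Together with (5), this proves the theorem. ∎

## Appendix A5 Proof of Theorem 4

We use the one-sided approximation theorem of Sherstov (2022) in the following form.

> For every $\gamma'>0$ there are DNF formulas $G_m$ on $m$ variables, of width bounded in terms of $\gamma'$, such that every real polynomial with $|p|\le1/3$ on $G_m^{-1}(1)$ and $p\ge2/3$ on $G_m^{-1}(0)$ has degree $\Omega(m^{1-\gamma'})$.

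Take $\gamma'=\gamma/2$, and let $k+1$ be the least degree of such a polynomial. Linear programming duality (see Bun and Thaler, 2015) gives a function $\psi$ of $\ell_1$ norm one that is orthogonal to all polynomials of degree at most $k$. It is nonnegative on $G_m^{-1}(0)$, and its sum there exceeds $1/3$. The distributions $\zeta_0=2\psi^+$ and $\zeta_1=2\psi^-$ therefore agree on any $k$ coordinates, with $\zeta_1(G_m=1)=1$ and $\zeta_0(G_m=0)>2/3$.

Put $b=\lceil\log m/\log\{1/(1-2\nu)\}\rceil$, and let $\alpha_i$ be uniform on the $b$-bit strings of parity $i$. Then $\mathrm{TV}_\nu(\alpha_0,\alpha_1)=(1-2\nu)^b\le1/m$. Choose $m=\Theta(n/\log n)$ with $2mb\le n$. For large $n$, Lemma 4 gives
$$\mathrm{TV}_\nu(A_0,A_1)\le\frac1{(k+1)!}\le\frac13\exp(-n^{1-\gamma}).$$

Let $G$ apply $G_m$ to the parities of the $m$ blocks. Each term of $G_m$ now depends on $O(\log n)$ bits, so $G$ is a DNF of polynomial size.

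Against the constant target $1$, the error of $G$ is zero under $A_1$ and exceeds $2/3$ under $A_0$. Estimating it to within $1/3$ distinguishes these distributions, which proves part 1. The targets $G(x)$ and $G(x)\vee\neg G(x')$ are depth-three circuits of polynomial size, so Lemma 5 proves part 2. ∎
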